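# The Price of Switching Treatments: Sharp Worst-Case Bounds for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gittins index policy may alternate between treatments far more often than a patient can. We determine how much value can be lost when switching is limited. The setting is a discounted bandit with $n$ independent Markov arms, stopping events and a safe arm, with value measured as the gain over the safe arm. An explicit policy with at most $k$ courses of each treatment always secures a fraction $\cos^2(\pi/(2k+2))$ of the optimal gain. As $k\to\infty$, the worst relative loss of the best such policy, over all instances and all $n$, is $(\pi^2/24+o(1))/k^2$. This is one case of a general law: for small switching penalties with a convex limiting profile, the worst-case loss is, to leading order, the ground-state energy of a one-dimensional Schrödinger operator whose potential is that profile. We also obtain the exact leading constants for short washout periods and small switching fees. For fixed $n$, the constants are exact for identical arms and are determined within a factor $n/(n-1)$ otherwise.

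## A Introduction

Negoescu, Bimpikis, Brandeau & Iancu (2018) treat the choice of therapy for a chronic disease as a bandit problem, in which a physician learns over time whether a patient responds to a drug. Their Appendix A handles several drugs by always prescribing the one with the largest Gittins index, and their Appendix C shows, for one drug, that doubling the monitoring frequency can only help. With several drugs, however, frequent monitoring has an awkward consequence. When two indices are close, the policy can change the prescription at almost every review. In practice, a change may require a washout period, carry a cost, or lead the patient to abandon treatment.

We therefore ask how much of the value of dynamic learning depends on the freedom to switch. An exact solution of the restricted problem seems out of reach, since no index rule is optimal in general once switching is costly (Banks & Sundaram 1994). We show that the *worst-case loss* can nevertheless be found exactly to leading order. It is attained by a policy that visits the arms in rotation and uses only their ordinary Gittins indices. Table 1 lists the main cases.

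**Table 1:** Worst relative loss over all instances and all numbers of arms. Here $V$ is the optimal gain with free switching.

| Friction | Upper bound, all parameter values | Exact leading term |
|---|---|---|
| At most $k$ courses per arm | $\sin^2\frac{\pi}{2k+2}$ | $\frac{\pi^2}{24k^2}$ as $k\to\infty$ |
| Washout with discount $e^{-w}$ per switch | $2.56\,(nw)^{2/3}$ | $0.560\ldots\,(nw)^{2/3}$ as $nw\to0$ |
| Fee $c$ per switch | $2.56\,(nc/V)^{2/3}$ | $0.885\ldots\,(nc/V)^{2/3}$ as $nc/V\to0$ |

**Related work.** Asawa & Teneketzis (1996) partially characterize optimal policies under switching costs and delays, and Jun (2004) surveys the area. Farias & Madan (2011) and Guha & Munagala (2013) give constant-factor guarantees for finite-horizon Bayesian bandits with irrevocable decisions or switching budgets. Dekel et al. (2014) and Simchi-Levi & Xu (2019) study the different criterion of regret over a long horizon. To our knowledge, the sharp worst-case rate at which the Gittins value is recovered as the friction vanishes was not known.

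We use the representation of the optimal value due to Whittle (1980) and Weber (1992). Related reductions of dynamic search to static selection appear in Kleinberg et al. (2016) and Esfandiari et al. (2019). For $k=1$, our first policy reduces to the median rule of Samuel-Cahn (1984), and a better constant for that case follows from Peng & Tang (2022). Losses of order $k^{-2}$ are familiar from rationing and auctions with $k$ levels (Wilson 1989, Blumrosen et al. 2007), and the latter paper also uses interleaved thresholds. Those are additive bounds for fixed or bounded distributions. Our contribution is the scale-free guarantee for every $k$, the spectral formula for the worst case, and the matching instances.

## B Model

This section sets out the class of bandit problems and the switching frictions.

A decision maker (DM) has $n\ge2$ risky arms and one safe arm. In each period she either uses one risky arm or retires permanently to the safe arm.

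**Assumption 1.** *The risky arms are independent Markov chains on measurable state spaces, and an arm moves only when used. Using arm $i$ in state $s$ yields a bounded expected reward $R_i(s)$ and moves the arm according to a kernel $P_i(s,\cdot)$ of total mass at most $\beta<1$. With the remaining probability, the whole problem ends. Retirement yields zero.*

The missing mass represents both discounting and stopping events. Rewards may be negative, and they are measured relative to the safe arm. If gross rewards are $r_i$ and the safe arm is worth $M_0$, set $R_i=r_i-M_0(1-P_i1)$. The optimal expected total reward $V$ is then the gain over the safe arm. We consider instances with $V>0$.

Assumption 1 covers independent drugs of the kind studied by Negoescu et al. (2018), given one at a time at full dose and reviewed at any fixed interval. The state is then the belief about the response type. Any number of types and any signal distributions are allowed, and none of our bounds depends on the review interval.

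A *course* is a maximal run of periods on one risky arm. A *switch* is the start of any course after the first. A *retention profile* is a nonincreasing function $\mu:[0,\infty)\to[0,1]$ with $\mu(0)=1$. Under $\mu$, rewards earned after $N$ switches are multiplied by $\mu(N/n)$, and we write $V^\mu$ for the optimal value. Three examples are:

- **A cap** of $nk$ switches, for which $\mu=\mathbb 1_{[0,k]}$.
- **A washout** on the safe arm before each switch, with discount factor $e^{-w}$, for which $\mu(x)=e^{-nwx}$.
- **Abandonment**, for which $\mu(N/n)$ is the probability that the patient tolerates $N$ switches before leaving for the safe arm.

Let $\varepsilon_n(\mu)$ be the supremum of $1-V^\mu/V$ over instances with $n$ arms. Let $\varepsilon_n^{\rm id}(\mu)$ be the same supremum over arms with identical dynamics and initial states, and let $\varepsilon(\mu)\stackrel{\rm def}{=}\sup_n\varepsilon_n(\mu)$.

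## C A Fixed Number of Courses

In this section, we introduce the policies used throughout and give a guarantee that holds for every $k$.

Let $\phi_i(s,m)$ be the value of using arm $i$ alone from state $s$, with the option of retiring for a payment $m\ge0$. The Gittins index, truncated at zero, is $\gamma_i(s)\stackrel{\rm def}{=}\min\{m\ge0:\phi_i(s,m)=m\}$. Let $\kappa_i$ be the smallest index that arm $i$ would visit if it were used until the problem ends, and put
$$F(m,y)\stackrel{\rm def}{=}\prod_{i=1}^n\big[\mathbb P(\kappa_i<m)+y\,\mathbb P(\kappa_i=m)\big],\qquad m\ge0,\ y\in[0,1].$$
This function can be computed offline, one arm at a time. It converts indices to a common scale, on which our schedules no longer depend on the dynamics of the arms.

> **Algorithm 1: Scheduled Index Policy**
>
> **Data:** A finite schedule of arms $i_1,i_2,\dots$ and levels $H_1\le H_2\le\cdots$.
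>
> 1. Draw independent uniform tie-breakers $\xi_1,\dots,\xi_n$. Call $-\log F(\gamma_i(s),\xi_i)$ the *depth* of state $s$ of arm $i$.
> 2. For $j=1,2,\dots$, use arm $i_j$ as long as its index is positive and its depth is below $H_j$. If the condition fails at the outset, skip this step.
> 3. Retire to the safe arm.

**Theorem 1.** *Let Assumption 1 hold, let $k\ge1$, and put $\varphi=\pi/(2k+2)$. Consider a schedule of $k$ rounds in which round $r$ visits every arm once, in any prescribed order, at level $-2\log\cos(r\varphi)$. Algorithm 1 then uses at most $k$ courses per arm and earns at least $V\cos^2\varphi$.*

*Consequently, the relative loss is at most $2.56\,(nw)^{2/3}$ under washouts, and at most $2.56\,(nc/V)^{2/3}$ under a fee $c$ per switch.*

All proofs are in Section F. The theorem guarantees 75% of the optimal gain with two courses per drug, 85% with three, and 93% with five, however many drugs there are and however they differ.

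## D General Switching Penalties

We now identify the exact worst case when the friction is small. Consider profiles $\mu_h$, indexed by $h\downarrow0$, under which about $1/h$ rounds cost a fraction of order $h^2$.

**Assumption 2.** *There is a convex nondecreasing $W:[0,\infty)\to[0,\infty]$, with $W(0)=0$, finite near $0$ and not identically zero, such that*
$$h^{-2}\big(1-\mu_h(x/h)\big)\to W(x)\qquad\text{for all }x\ne L_W\stackrel{\rm def}{=}\sup\{x:W(x)<\infty\}.$$

For $D>0$, define
$$\lambda(D,W)\stackrel{\rm def}{=}\inf\Big\{\int_0^\infty\big(D\psi'^2+W\psi^2\big)dx:\ \psi\in H^1(0,\infty),\ \int_0^\infty\psi^2dx=1\Big\}.$$
This is the lowest eigenvalue of $-D\psi''+W\psi$ with $\psi'(0)=0$. Also set
$$D_n^-\stackrel{\rm def}{=}\tfrac16\big(1-\tfrac1n\big)^2,\qquad D_n^+\stackrel{\rm def}{=}\tfrac16\big(1-\tfrac1n\big).$$

**Theorem 2 (Price of switching).** *Under Assumptions 1 and 2, as $h\to0$:*

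*(i) $h^{-2}\varepsilon(\mu_h)\to\lambda(1/6,W)$;*

*(ii) for every $n\ge2$, $h^{-2}\varepsilon_n^{\rm id}(\mu_h)\to\lambda(D_n^-,W)$;*

*(iii) for every $n\ge2$, all limit points of $h^{-2}\varepsilon_n(\mu_h)$ lie in $[\lambda(D_n^-,W),\lambda(D_n^+,W)]$.*

The endpoints in (iii) differ by a factor of at most $n/(n-1)$. We do not determine the exact constant for a fixed number of nonidentical arms.

The upper bounds are attained by Algorithm 1, with the arms in a random cyclic order and the level raised slightly after every course. To see informally why an eigenvalue appears, write the level reached after $x/h$ rounds as $-2\log\psi(x)$. Then $q(x)=1-\psi(x)^2$ is the probability that, under the Gittins policy, the problem ends before that level is reached. Of this probability, about $h^2D\psi'(x)^2$ is lost because arms are used out of index order, and about $h^2\int_0^xW\,dq$ is lost to the penalty. An instance may concentrate its value at any level, so the DM should equalize the relative loss across levels:
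$$D\psi'(x)^2+\int_0^xW\,dq=\lambda\,q(x).\tag{1}$$
Differentiating (1) gives $-D\psi''+W\psi=\lambda\psi$.

**Corollary 1.** *(i) Under a cap of $nk$ switches, or of $k$ courses per arm, the worst relative loss over all instances is $(\pi^2/24+o(1))k^{-2}$ as $k\to\infty$. For $n$ identical arms, the constant is $(1-1/n)^2\pi^2/24$.*

*(ii) Under washouts, the worst relative loss over all instances is $(6^{-1/3}|a_1'|+o(1))(nw)^{2/3}$ as $nw\to0$, where $a_1'=-1.0187\ldots$ is the first zero of the derivative of the Airy function.*

The hard instances for Theorem 2 are drugs whose benefit wanes deterministically with use. Under a cap, the same loss arises from learning alone.

**Proposition 1.** *Corollary 1(i) remains true for the following subclass. Each drug has a fixed hidden response type, drawn independently from a common prior on a countable set. The type is the constant rate at which the drug induces remission. Remission is a stopping event and is the only source of reward.*

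We do not claim that the two-type Brownian arms of Negoescu et al. (2018) attain the worst case. For them, our results are guarantees.

## E Lump-Sum Switching Costs

This section replaces the retention profile by a fee $c$, paid at every switch that occurs before the problem ends. The relevant small parameter is $\eta\stackrel{\rm def}{=}nc/V$. Define $\varepsilon(\eta)$, $\varepsilon_n(\eta)$ and $\varepsilon_n^{\rm id}(\eta)$ as before, with the fee in each instance set to $c=\eta V/n$.

**Theorem 3.** *Let Assumption 1 hold and put $C(D)\stackrel{\rm def}{=}\frac34(\pi^2D)^{1/3}$. As $\eta\to0$,*
$$\eta^{-2/3}\varepsilon(\eta)\to C(1/6),\qquad \eta^{-2/3}\varepsilon_n^{\rm id}(\eta)\to C(D_n^-),$$
*and all limit points of $\eta^{-2/3}\varepsilon_n(\eta)$ lie in $[C(D_n^-),C(D_n^+)]$.*

Thus, although no index rule is optimal with fees, the ordinary indices suffice to attain the best possible worst-case guarantee for small fees.

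## F Proofs

*Note:* We generate in advance the path that each arm would follow if it were used until the problem ends. Put $A_i\stackrel{\rm def}{=}-\log F(\kappa_i,\xi_i)$, the greatest depth on the path of arm $i$.

The function $F$ is the distribution function of the lexicographic maximum of the pairs $(\kappa_i,\xi_i)$, and it takes every value in $(0,1)$. Evaluated at that maximum, it is therefore uniform. Hence the $A_i$ are independent and $\min_iA_i$ is a unit exponential. The functions $-\log\mathbb P(A_i\ge u)$ are nondecreasing and sum to $u$, so
$$\mathbb P(A_i\ge u)=\exp\Big(-\int_0^u\theta_i\Big),\qquad \theta_i\ge0,\quad\sum_i\theta_i=1.\tag{2}$$
For identical arms, $\theta_i=1/n$.

Given a schedule, let $J$ be the first $j$ with $A_{i_j}<H_j$, and call $I=i_J$ the *winner*. If there is no such $j$, set $A_I=\infty$ and $\kappa_I=0$.

### Reduction to a static problem

The first lemma is classical (Whittle 1980, Weber 1992). We include a proof that allows for stopping events.

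**Lemma 1.** *(i) Let $U\subset(0,\infty)$ be empty or a half-line unbounded above. From any state, using arm $i$ as long as its index lies in $U$ yields expected reward $\mathbb E[\kappa_i;\kappa_i\in U]$, where $\kappa_i$ is computed from that state.*

*(ii) $V\le\mathbb E\max_i\kappa_i$.*

*Proof.* With retirement payment $m$, it is optimal to stop when the index first falls to $m$ or below. This happens before the end with probability $\mathbb P(\kappa_i\le m)$, which is therefore a subgradient at $m$ of the convex function $\phi_i(s,\cdot)$. Since $\phi_i(s,m)=m$ for large $m$, we get $\phi_i(s,m)=\mathbb E\max(\kappa_i,m)$. Subtracting $m\,\mathbb P(\kappa_i\le m)$ proves (i) for $U=(m,\infty)$. Closed half-lines follow by letting $m$ increase to the endpoint, because rewards are bounded and lifetimes are integrable.

For (ii), regard $\Phi=\mathbb E\max_i\kappa_i$ as a function of the vector of states. For each $i$, we have $\Phi=\mathbb E\,\phi_i(s_i,\max_{l\ne i}\kappa_l)$. The Bellman inequality for $\phi_i$ gives $\Phi\ge R_i+P_i\Phi$. As $\Phi$ is also bounded and nonnegative, it dominates the reward of every policy. □

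**Lemma 2.** *Suppose a schedule, possibly randomized independently of the arms and tie-breakers, satisfies*
$$\mathbb E\big[\mu\big(\tfrac{J-1}n\big);A_I<u\big]\ge\alpha\,(1-e^{-u})\qquad\text{for all }u>0,\tag{3}$$
*where $\alpha\ge0$. Then Algorithm 1 earns at least $\alpha V$ under the profile $\mu$.*

*Proof.* Condition on the schedule and the tie-breakers. By Lemma 1(i), each step has nonnegative expected reward given the past. The multiplier at step $j$ is known when the step begins, and is at least $\mu((j-1)/n)$. Replacing it by this number can only lower the payoff.

Consider step $j$, with arm $i=i_j$. Its reward is the product of two independent factors. One is the indicator that no earlier step of another arm ends the problem. The other is the reward on the path of arm $i$ between its previous level $H^-$ (zero at its first visit) and $H_j$. By Lemma 1(i), applied at both levels, the second factor has mean $\mathbb E[\kappa_i;H^-\le A_i<H_j]$. The expected reward of step $j$ is thus $\mathbb E[\kappa_i;\text{the problem ends in step }j]$.

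If $\kappa_I>0$, the problem ends in step $J$. So the payoff is at least $\mathbb E[\mu(\frac{J-1}n)\kappa_I]$. Finally, $A_I<-\log F(m,1)$ implies $\kappa_I>m$. Integrating (3) over $m$ gives a payoff of at least
$$\alpha\int_0^\infty\big(1-F(m,1)\big)dm=\alpha\,\mathbb E\max_i\kappa_i\ge\alpha V.\qquad\square$$

**Proof of Theorem 1.** We verify (3) with $\mu\equiv1$. Let $u_r=-2\log\cos(r\varphi)$. For $u\in(u_{r-1},u_r]$ with $r\le k$, write $y=e^{-u}$, $a=\cos((r-1)\varphi)$ and $b=\cos(r\varphi)$.

The event $\min_iA_i<u\le A_I$ requires that $\min_iA_i\in[u_{r-1},u)$, which has probability $a^2-y$. It also requires that some $A_l\in[u,u_r)$. Given the set of arms with $A_i<u$ and their values, the latter event has probability at most $1-b^2/y$, by (2). Hence
$$\mathbb P\big(\min_iA_i<u\le A_I\big)\le\frac{(a^2-y)(y-b^2)}{y}.$$
The identity $a^2+b^2-2ab\cos\varphi=\sin^2\varphi$ gives
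$$y(1-y)\sin^2\varphi-(a^2-y)(y-b^2)=(y\cos\varphi-ab)^2\ge0.$$
Therefore $\mathbb P(A_I<u)\ge(1-y)\cos^2\varphi$. For $u>u_k$, we have $\mathbb P(A_I<u)=1-e^{-u_k}=\cos^2\varphi$. Lemma 2 proves the first claim.

The policy makes at most $nk$ switches. With $\eta=nw$ or $\eta=nc/V$, the relative loss is thus at most $\sin^2\frac{\pi}{2k+2}+k\eta$. This also holds for $k=0$, by retiring at once. Take $k=\lfloor t\rfloor$ and minimize $\pi^2/(4t^2)+t\eta$ over $t>0$. The minimum is $3(\pi^2\eta^2/16)^{1/3}<2.56\,\eta^{2/3}$. □

### Upper bounds

**Lemma 3.** *Fix $D,L,\delta>0$. Let $W$ be continuous and nondecreasing on $[0,L+\delta]$ with $W(0)=0$, and suppose $h^{-2}(1-\mu_h(x/h))\to W(x)$ uniformly there. Let $\lambda_L$ be the lowest eigenvalue of $-D\psi''+W\psi$ with $\psi'(0)=\psi(L)=0$.*

*There are schedules that earn at least $(1-(\lambda_L+o(1))h^2)V$ under $\mu_h$ whenever $D_n^+\le D$, and also whenever the arms are identical and $D_n^-\le D$. The $o(1)$ term depends neither on $n$ nor on the instance.*

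*Proof.* **Step 1: the schedule.** Let $\psi$ be the eigenfunction with $\psi(0)=1$, which is positive on $[0,L)$, and let $b=-\psi'$. The sign of $\psi''$ is that of $W-\lambda_L$. So $\psi'$ first decreases from $0$ and is then nondecreasing, with $\psi'(L)<0$. Thus $b>0$ on $(0,L]$, and $b'(0)=\lambda_L/D>0$. Identity (1) holds on $[0,L]$ with $\lambda=\lambda_L$, since both sides vanish at $0$ and have the same derivative.

Set $H=-2\log\psi$ up to the first point $x_h$ at which its slope equals $h^{-1/2}$, and continue $H$ linearly from there. Then $x_h\uparrow L$. Put
$$q=1-e^{-H},\qquad \bar x=H^{-1}\big(3\log(1/h)\big)\le L+o(1).$$
Draw a uniform random ordering of the arms and an independent uniform $Z\in(0,1)$. Step $j$ has *position* $p_j=(j-1+Z)h/n$ and level $H(p_j)$, and the arms take the steps cyclically. The schedule consists of all steps with $p_j\le\bar x+h$.

Let $Y_i=H^{-1}(A_i)$ and $Y=\min_iY_i$, so that $\mathbb P(Y<x)=q(x)$. If $Y<\bar x$, then $p_J\le Y+h$, and hence $(J-1)/n\le Y/h+1$. For $u=H(x)$ with $x\le\bar x$, the left side of (3) is therefore at least
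$$q(x)-\mathbb P(Y<x\le Y_I)-h^2\Big(\int_0^xW\,dq+o(1)\,q(x)\Big).\tag{4}$$

**Step 2: the probability of a wrong order.** Suppose $Y_i=y<z=Y_l$, and extend the positions periodically to the whole line. The first position of arm $l$ after $z$ is $z+\omega$, where $\omega$ is uniform on $(0,h)$. The preceding position of arm $i$ lies $gh/n$ earlier, where $g$ is uniform on $\{1,\dots,n-1\}$ and independent of $\omega$. Arm $l$ can be the winner only if $z+\omega-gh/n\le y$. This event has probability $K(z-y)$, where
$$K(s)=\frac1{n-1}\sum_{g=1}^{n-1}\Big(\frac gn-\frac sh\Big)^+,\qquad\int_0^hsK(s)\,ds=\frac{(n-1)h^2}{24n}=\frac{D_n^+h^2}4.$$

By (2), the joint density of $\{Y=Y_i=y,\ Y_l=z\}$ is at most $\theta_i(H(y))\,\theta_l(H(z))\,q'(y)H'(z)$. The sum over $i\ne l$ of the products of the $\theta$'s is at most $1$, and equals $1-1/n$ for identical arms. In both cases of the lemma, with $q'=0$ on the negative axis,
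$$\mathbb P(Y<x\le Y_I)\le\frac{Dh^2}4\,\sup_{0<s\le h}\frac1s\int_0^sq'(x-t)\,H'(x+s-t)\,dt.\tag{5}$$

**Step 3: a uniform estimate.** Let $\hat b(y)=b(\min(y^+,x_h))$. For $y\ge0$, we have $e^{-H(y)/2}H'(y)\le2\hat b(y)$ and $H'(y)\le h^{-1/2}$. So for $0\le z-y\le h$,
$$q'(y)H'(z)\le4e^{\sqrt h/2}\,\hat b(y)\,\hat b(z).$$
We claim that, uniformly in $0<x\le\bar x$ and $0<s\le h$,
$$\frac1s\int_0^s\hat b(x-t)\,\hat b(x+s-t)\,dt\le\hat b(x)^2+o(1)\,x^2.\tag{6}$$
The function $\hat b$ is Lipschitz, uniformly in $h$, and vanishes at $0$. For $x\ge\sqrt h$, the error in (6) is thus $O(hx+h^2)=o(1)x^2$. For $x<\sqrt h$, we have $\hat b(y)=(1+o(1))b'(0)y^+$ on the relevant range, and
$$\frac1s\int_0^s(x-t)^+(x+s-t)\,dt=\begin{cases}x^2-s^2/6,&s\le x,\\ x^2/2+x^3/(3s),&s>x.\end{cases}$$
Both expressions are at most $x^2$, which proves (6).

Since $b'(0)>0$, we have $x^2=O(q(x))$ on $(0,\bar x]$, uniformly in $h$. The two terms subtracted in (4) therefore total at most
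$$h^2\Big(D\hat b(x)^2+\int_0^xW\,dq+o(1)\,q(x)\Big).$$
For $x\le x_h$, this equals $h^2(\lambda_L+o(1))q(x)$ by (1). For $x>x_h$, the same upper bound holds, because $\hat b$ is constant there and $1-q(x_h)=\psi(x_h)^2\to0$.

This proves (3) for $u\le3\log(1/h)$. The left side of (3) is nondecreasing in $u$, so extending it to larger $u$ costs only a factor $1-h^3$. Lemma 2 completes the proof. □

### Lower bounds

Let $v:(0,\infty)\to(0,\infty)$ be continuously differentiable and integrable near $0$, with $v'<0$. Consider $n$ identical arms in continuous time with unit discount rate, where an arm that has been used for time $t$ pays at rate $v(nt)$.

Rewards are positive and deterministic, so it suffices to consider deterministic policies that never retire. Let $T_i(u)$ be the time spent on arm $i$ up to time $u$, and let $N(u)$ be the number of switches by then. Put $z_i=T_i-u/n$ and $G(t)=\int_0^tv(ns)\,ds$.

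Integration by parts shows that the payoff before penalties is $\int e^{-u}\sum_iG(T_i)\,du$. Because $\sum_iz_i=0$, this falls short of $V_v\stackrel{\rm def}{=}\int_0^\infty e^{-u}v(u)\,du$ by
$$S=\int_0^\infty e^{-u}\sum_i\Big[G\big(\tfrac un\big)+G'\big(\tfrac un\big)z_i-G\big(\tfrac un+z_i\big)\Big]du.\tag{7}$$
Each bracket is nonnegative, by concavity.

Restricting decisions to multiples of $\Delta$ gives an instance that satisfies Assumption 1. Its value tends to $V_v$ as $\Delta\to0$, as rotating through the arms shows. For each $h$, we choose $\Delta$ so that the value is $V_v-o(h^2)$. It then suffices to bound the loss relative to $V_v$.

The next lemma rests on the sawtooth estimate familiar from lot scheduling (see Elmaghraby 1978).

**Lemma 4.** *Fix $n$, and consider policies with $S=O(h^2)$ along a sequence $h\to0$. Then $z_i\to0$ locally uniformly. If, in addition, $hN/n$ converges pointwise to a finite function $X$, then for every continuous $\Lambda\ge0$,*
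$$\liminf h^{-2}S+\int_{(0,\infty)}\Lambda\,dX\ \ge\ 3\int_0^\infty\Big(\frac{D_n^-\,e^{-u}|v'|\,\Lambda^2}{16}\Big)^{1/3}du.\tag{8}$$

*Proof.* The $z_i$ are 1-Lipschitz. By Fatou's lemma, any locally uniform limit makes (7) vanish, and strict concavity of $G$ forces that limit to be zero. On a compact interval $Q\subset(0,\infty)$, the bracket in (7) is consequently $(1+o(1))\frac n2|v'(u)|z_i^2$.

Suppose arm $i$ is active on $N_i$ subintervals of $Q$. On these, $z_i$ has slope $1-1/n$, and their total length is $|Q|/n+o(1)$. On the at most $N_i+1$ remaining subintervals, its slope is $-1/n$. The square of a linear function with slope $\sigma$ has integral at least $\sigma^2\ell^3/12$ over an interval of length $\ell$. By convexity of $\ell^3$,
$$\int_Qz_i^2\,du\ge(1-o(1))\,\frac{(1-1/n)^2\,|Q|^3}{12\,n^2\,(N_i+1)^2}.$$
If $N_Q$ switches occur in $Q$, the average of the numbers $N_i+1$ is at most $N_Q/n+2$. Jensen's inequality then gives
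$$\frac n2\sum_i\int_Qz_i^2\,du\ge(1-o(1))\,\frac{D_n^-|Q|^3}{4\,(N_Q/n+2)^2}.$$

Take the endpoints of $Q$ to be continuity points of $X$, and let $X_Q$ be the increment of $X$ over $Q$. Let $m_Q$ and $\Lambda_Q$ be the minima of $e^{-u}|v'|$ and $\Lambda$ on $Q$. The contribution of $Q$ to the left side of (8) is at least
$$\frac{m_QD_n^-|Q|^3}{4X_Q^2}+\Lambda_QX_Q\ \ge\ 3|Q|\Big(\frac{D_n^-m_Q\Lambda_Q^2}{16}\Big)^{1/3},$$
by the arithmetic–geometric mean inequality. Sum over a partition of a compact interval, refine the partition, and let the interval increase to $(0,\infty)$. □

### Proofs of the main results

**Proof of Theorem 2.** *Upper bounds.* The function $W$ is continuous on $[0,L_W)$. By monotonicity, the convergence in Assumption 2 is locally uniform there. So Lemma 3 applies to every $L<L_W$.

Moreover, $\lambda_L\to\lambda(D,W)$ as $L\uparrow L_W$. If $L_W=\infty$, this follows by cutting off test functions. If $L_W<\infty$, it follows by replacing a test function $\psi(x)$ with $\psi(tx)$ and letting $t\downarrow1$. Taking $D=1/6$, $D_n^-$ and $D_n^+$ gives the three upper bounds.

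*Reduction to Lipschitz $W$.* Fix $n$ and put $D=D_n^-$. The functions $W_m(x)=\inf_{y\ge0}\{W(y)+m|x-y|\}$ are convex, nondecreasing, Lipschitz and unbounded. They increase to $W$ except possibly at $L_W$.

Their normalized ground states are bounded in $H^1$ and tight, so a subsequence converges in $L^2$. Lower semicontinuity and monotone convergence then give $\lambda(D,W_m)\uparrow\lambda(D,W)$. It is thus enough to prove the lower bound with $W_m$ in place of $W$. We drop the subscript, and use only that
$$\liminf h^{-2}\big(1-\mu_h(y_h/h)\big)\ge W(y)\qquad\text{whenever }y_h\to y\in[0,\infty].\tag{9}$$

*The hard instance.* Let $\psi>0$ be the ground state on $[0,\infty)$, scaled so that $\psi(0)=1$. Let $\lambda$ be its eigenvalue and put $\rho=-\psi'/\psi$. Define
$$\tilde\Lambda\stackrel{\rm def}{=}2D\psi^2\rho'=2\big[D\psi'^2-(W-\lambda)\psi^2\big].$$
This function is integrable, and its derivative is $-2W'\psi^2$ almost everywhere. Hence
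$$\tilde\Lambda(x)=2\int_x^\infty W'\psi^2>0.$$
So $\rho$ increases strictly from $\rho(0)=0$, and $u(x)=-2\log\psi(x)$ is a bijection of $[0,\infty)$ with $du=2\rho\,dx$. Define
$$v(u(x))\stackrel{\rm def}{=}1/\rho(x),\qquad\Lambda(u(x))\stackrel{\rm def}{=}\tilde\Lambda(x).$$
Then $v'=-\rho'/(2\rho^3)<0$ and $e^{-u}v\,du=2\psi^2dx$. In particular, $V_v=2\int\psi^2<\infty$. Also $De^{-u}|v'|=\tilde\Lambda/(4\rho^3)$, so the right side of (8) equals $\frac32\int\tilde\Lambda\,dx$.

*The loss of any policy.* The loss is $S+S'$, where
$$S'=\int_0^\infty e^{-u}\big(1-\mu_h(N(u)/n)\big)\,v\big(nT_{i(u)}(u)\big)\,du$$
and $i(u)$ is the active arm. Pass to a subsequence attaining $\liminf h^{-2}(S+S')$, which we may assume is finite. By Helly's theorem, we may also assume that $hN/n\to X$ pointwise, with values in $[0,\infty]$.

The first part of Lemma 4, together with (9) and Fatou's lemma, gives
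$$\liminf h^{-2}S'\ge2\int\psi(x)^2\,W\big(X(u(x))\big)\,dx.$$
In particular, $X$ is finite. Convexity gives $W(X)\ge W(x)+W'(x)(X-x)$. By Tonelli's theorem,
$$\liminf h^{-2}S'\ge2\int W\psi^2dx+\int_{(0,\infty)}\Lambda\,dX-\int\tilde\Lambda\,dx.$$
Combining this with (8), we obtain
$$\liminf h^{-2}(S+S')\ge2\int W\psi^2+\frac12\int\tilde\Lambda=\int\big(D\psi'^2+W\psi^2\big)+\lambda\int\psi^2=\lambda V_v.$$
This proves the lower bounds in (ii) and (iii). The lower bound in (i) follows by letting $n\to\infty$, since $\lambda(D_n^-,W)\ge(1-1/n)^2\lambda(1/6,W)$. □

**Proof of Corollary 1.** For a cap, take $h=1/k$. Then $W$ is zero on $[0,1]$ and infinite beyond, so $\lambda(D,W)=D\pi^2/4$. For $L<1$ and large $k$, the schedule of Lemma 3 visits each arm at most $k$ times. Both forms of the cap therefore have the same constant.

For washouts, take $h^3=nw$, so that $W(x)=x$. The ground state is $\mathrm{Ai}(D^{-1/3}x+a_1')$, and $\lambda(D,W)=|a_1'|D^{1/3}$. □

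**Proof of Proposition 1.** Take $v(u)=(e^u-1)^{-1/2}$, for which $V_v=\pi/2$ and $\int_0^\infty v=\pi$. Put $h=1/k$ and $D=D_n^-$. Under the cap, we may assume $X\le1$.

With the constant multiplier $\Lambda=\pi^3D/4$, the right side of (8) is $3\pi^3D/8$. Hence
$$\liminf h^{-2}S\ge\pi^3D/8=(D\pi^2/4)\,V_v,$$
so this instance is extremal.

Now expand $v(nt)=\sum_{j\ge0}c_je^{-\nu_jt}$, where $c_j=4^{-j}\binom{2j}j$ and $\nu_j=n(j+\frac12)$. For small $p>0$, give each drug remission rate $\nu_j$ with probability $pc_j/\nu_j$. Give it rate zero with the remaining probability, which is $1-p\pi/n$. Let remission pay $1$.

The time to remission on one drug then has defective density $p\,v(nt)$. Nothing else is observed, so policies correspond to those of the deterministic instance. The payoff of each policy lies between $p(1-p\pi)$ and $p$ times its deterministic payoff. Choosing $p=o(h^2)$ preserves the relative loss to leading order. □

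**Proof of Theorem 3.** *Upper bounds.* Apply Lemma 3 with $\mu_h\equiv1$, $W=0$ and $L=\pi/2$. Then $\psi=\cos$ and $\lambda_L=D$.

We claim that no course starts at a position beyond $Y+h$. Let arm $i$ attain $Y$. If $\kappa_i>0$, the problem ends no later than the first step of arm $i$ after $Y$. If $\kappa_i=0$, every state with a positive index has depth at most $H(Y)$. The first step of each arm after $Y$ then runs that arm until its index is zero, and all its later steps are skipped.

There are thus at most $n(Y/h+1)$ switches, and $\mathbb EY=\int e^{-H}\le\pi/4+\sqrt h$. The relative loss is at most
$$(D+o(1))h^2+\eta\,\frac{\pi/4+o(1)}h.$$
Choosing $h^3=\pi\eta/(8D)$ gives $(C(D)+o(1))\eta^{2/3}$. Take $D=1/6$, $D_n^-$ and $D_n^+$.

*Lower bounds.* Take $v(u)=\int_u^\infty(e^s-1)^{-3/2}ds$, for which
$$V_v=\int_0^\infty e^{-u}(e^u-1)^{-1/2}du=\pi/2.$$
Put $h^3=\pi\eta/2$, so that $nc=(1+o(1))h^3$. The discounted fees are
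$$c\int e^{-u}dN=(1+o(1))\,h^2\int e^{-u}\,\frac{hN(u)}n\,du.$$

Pass to a subsequence as in the proof of Theorem 2. By Fatou's lemma, $X$ is finite, and the fees divided by $h^2$ have lower limit at least $\int_{(0,\infty)}e^{-u}dX$. With $\Lambda=e^{-u}$, the right side of (8) is $3(D_n^-/16)^{1/3}V_v$. The relative loss is therefore at least
$$\big(3(D_n^-/16)^{1/3}-o(1)\big)h^2=\big(C(D_n^-)-o(1)\big)\eta^{2/3}.$$
Letting $n\to\infty$ gives the lower bound for $\varepsilon(\eta)$. □
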